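# Half the Noise Is Minimax for Constrained TV-$H^{-1}$ Image Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the constrained Osher-Solé-Vese model, the total variation is minimized while the squared $H^{-1}$ norm of the residual is limited to a fraction $\alpha$ of the expected squared norm of the noise. Aujol and Gilboa found by experiment that $\alpha=1/2$ works better than the classical $\alpha=1$. We prove that $1/2$ is exactly the minimax choice. Our setting is a periodic $N\times N$ grid with $N\to\infty$, white Gaussian noise of fixed known variance, and bounded images whose total variation per pixel is $O(1/N)$.

For fixed $\alpha\in(0,1]$, the worst-case mean squared $H^{-1}$ error, divided by that of the data, tends to $\max(\alpha,1-\alpha)$. Thus $\alpha=1$ guarantees an asymptotic gain of 0 dB and $\alpha=1/2$ a gain of 3 dB, which no denoiser can improve. We also find the exact order of the worst-case $L^q$ error for $1\le q\le2$. For $q\le4/3$, the only fixed $\alpha$ that attains the minimax rate is $1/2$. For $4/3<q\le2$, the best value is $3/(3q+2)$.

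**Keywords:** image restoration, total variation, $H^{-1}$, SNR, discrepancy principle, minimax risk

## 1. Introduction

A variational denoiser becomes automatic only when a rule fixes its parameter. We consider an $N\times N$ image

$$f=s+n, \tag{1}$$

where $s$ is the clean image and $n$ is white Gaussian noise of variance $\sigma^2$. Let $J$ be the total variation and $\mathcal N$ the squared $H^{-1}$ norm, both per pixel, and put $\rho^2=E\,\mathcal N(n)$. The constrained form of the Osher-Solé-Vese (OSV) model [15] is

$$u^\alpha=\operatorname{argmin}\{J(u):\ \mathcal N(f-u)\le\alpha\rho^2,\ \bar u=\bar f\}, \tag{2}$$

where the bar denotes the mean. The value $\alpha=1$ is the discrepancy principle, which Rudin, Osher and Fatemi (ROF) [16] used with the $L^2$ norm.

Aujol and Gilboa [3] solved (2) by extending Chambolle's algorithm [6]. They observed that $\alpha=1$ oversmooths, attributed this to the low frequencies of the noise, and recommended $\alpha=1/2$ on experimental grounds. We ask whether this number reflects their test images or is an exact constant of the model.

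We show that it is an exact constant. Fix $M,V>0$ and consider the periodic images in

$$\mathcal S=\{s:\ \|s\|_\infty\le M,\ J(s)\le V/N\}. \tag{3}$$

This is the scaling obtained by averaging a fixed bounded $BV$ function over finer and finer pixels. For fixed $\alpha\in(0,1]$, Section 5 gives

$$\lim_{N\to\infty}\sup_{s\in\mathcal S}\frac{E\,\mathcal N(u^\alpha-s)}{\rho^2}=\max(\alpha,1-\alpha),\qquad \lim_{N\to\infty}\inf_{\hat u}\sup_{s\in\mathcal S}\frac{E\,\mathcal N(\hat u-s)}{\rho^2}=\frac12, \tag{4}$$

where $\hat u$ ranges over all estimators. This loss is the one behind the frequency-weighted signal to noise ratio (SNR) of [3], which generalizes that of [10]. At $\alpha=1/2$ the worst-case risk is even within an additive constant of the minimax risk, although (2) uses neither $M$ nor $V$.

The same value appears for losses unrelated to the fidelity term. For $1\le q\le4/3$, the worst-case $L^q$ error of $u^{1/2}$ has the minimax order $N^{-1/2}$. A smaller fixed $\alpha$ loses a power of $N$, and a larger one loses exactly $(\log N)^{1/4}$. Section 6 gives the exact order for all $q\in[1,2]$.

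The statistical theory of total variation has mostly concerned other fidelity terms. Hütter and Rigollet [12] and Sadhanala, Wang and Tibshirani [17] showed that anisotropic ROF denoising is minimax in $L^2$ up to logarithms. See [19] for recent elementwise bounds. Del Álamo, Li and Munk [9] obtained minimax $L^q$ rates, again up to logarithms, for frame-constrained total variation. They note that the statistical performance of the OSV estimator had not been analyzed, and we know of no later analysis. For (2) with $\alpha=1$, it is shown in [3] that at most 3 dB are lost, under correlation hypotheses left as conjectures. For Gaussian noise and the class (3), formula (4) gives the sharp asymptotic value of 0 dB without those hypotheses.

The expected $H^{-1}$ norm of white noise was computed in [2]. For linear estimators, discrepancy principles with smoothed residuals were studied by Blanchard and Mathé [4] and by Stankewitz [18]. The latter identifies a critical amount of smoothing, at which the noise energy grows logarithmically and matching the full noise level oversmooths. The planar $H^{-1}$ norm is critical in this sense.

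Our proofs use an interpolation inequality of Cohen, Dahmen, Daubechies and DeVore [8], in the periodic form of Cinti and Otto [7]. Such inequalities are used to bound risks in [9]. We also prove an $L^\infty$ bound for the OSV model that is uniform in the weight and in the grid. The closest result we know is that of Bredies, Iglesias and Mercier [5], who deduce boundedness from integrability of the subgradient, with uniformity under a source condition.

Section 2 fixes notations and tools. Section 3 contains two deterministic estimates for the penalized model. Section 4 locates the weight selected by (2). Sections 5 and 6 treat the $H^{-1}$ and $L^q$ errors, and Section 7 discusses the results.

## 2. Notations

We fix $\sigma,M,V>0$ and $\alpha_0\in(0,1/2)$. Throughout, $N$ is large and $\alpha\in[\alpha_0,1]$ may depend on $N$. After rescaling, $\sigma=1$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute in Sections 2 and 3. Later they may depend on $M,V,\alpha_0,q$, but never on $N$, $\alpha$ or $s\in\mathcal S$. Logarithms are natural.

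### 2.1. Images and Norms

Images are real functions on $\Omega=(\mathbb Z/N\mathbb Z)^2$, also viewed as periodic functions on $\mathbb Z^2$. We set $\langle g,g'\rangle=N^{-2}\sum_\Omega gg'$ and $\|g\|_q^q=N^{-2}\sum_\Omega|g|^q$. The gradient has components $\partial_ig(x)=g(x+e_i)-g(x)$. Further, $\operatorname{div}=-\nabla^*$, $\Delta=\operatorname{div}\nabla$, and $J(g)=\|\nabla g\|_1$, with the Euclidean norm at each pixel.

Let $K$ equal $(-\Delta)^{-1}$ on images of zero mean and $0$ on constants. As in [3],

$$\mathcal I(g,g')=\langle g,Kg'\rangle,\qquad \mathcal N(g)=\mathcal I(g,g).$$

The functions $\psi_\xi(x)=\cos(\xi\cdot x)+\sin(\xi\cdot x)$, for $\xi\in\frac{2\pi}N\mathbb Z^2\cap(-\pi,\pi]^2$, form an orthonormal eigenbasis of $-\Delta$. The eigenvalues are $\mu_\xi=4\sum_i\sin^2(\xi_i/2)\asymp|\xi|^2$. For $\xi\ne0$ we have $\mu_\xi\ge16/N^2$ and $\mu_\xi^{-1}=|\xi|^{-2}+O(1)$. With $\kappa=1/(2\pi)$, comparison with an integral gives

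$$N^{-2}\sum_{|\xi|>1/\ell}\mu_\xi^{-1}=\kappa\log\ell+O(1)\quad(1\le\ell\le N),\qquad \rho^2=\kappa\log N+O(1). \tag{5}$$

### 2.2. The Penalized Model

For $t>0$, let $u_t$ be the unique minimizer of $tJ(u)+\frac12\mathcal N(f-u)$ with $\bar u=\bar f$, and let $v_t=f-u_t$. Thus $t$ is the weight $1/\lambda$ of [3]. The optimality condition provides a periodic vector field $z$ such that

$$v_t=-t\Delta p,\qquad p=-\operatorname{div}z,\qquad |z|\le1,\qquad z\cdot\nabla u_t=|\nabla u_t|. \tag{6}$$

In particular, for every image $g$,

$$|\mathcal I(v_t,g)|\le tJ(g),\qquad \mathcal I(v_t,u_t)=tJ(u_t). \tag{7}$$

**Lemma 1.** *If $t\le t'$, then $J(u_{t'})\le J(u_t)$ and $\mathcal N(v_{t'}-v_t)\le\mathcal N(v_{t'})-\mathcal N(v_t)$. If $v'_t$ is the residual for other data $f'$, then $\mathcal I(f-f',v_t-v_t')\ge\mathcal N(v_t-v_t')$.*

**Proof:** Let $t<t'$ and $d=v_{t'}-v_t=u_t-u_{t'}$. By (7),

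$$\mathcal I(v_t,d)/t\ \ge\ J(u_t)-J(u_{t'})\ \ge\ \big(\mathcal I(v_t,d)+\mathcal N(d)\big)/t'.$$

Hence $\mathcal I(v_t,d)\ge0$, and the first two claims follow. The last claim is the inequality $\mathcal I(v_t-v_t',u_t-u_t')\ge0$, which also follows from (7). □

The residual $v_t$ is the $\mathcal I$-projection of $f-\bar f$ onto $t\{\Delta\operatorname{div}z:|z|\le1\}$. It is continuous in $t$, tends to $0$ as $t\to0$, and equals $f-\bar f$ for large $t$.

If $\mathcal N(f)>\alpha\rho^2$, choose $\hat t$ with $\mathcal N(v_{\hat t})=\alpha\rho^2$. Otherwise choose $\hat t\ge N^2$ with $u_{\hat t}=\bar f$. In both cases (2) has the unique solution $u^\alpha=u_{\hat t}$. We write $v=f-u^\alpha$.

### 2.3. Interpolation and Weighted Norms

By [7, Proposition 1.1], periodic $BV$ functions of zero mean satisfy $\|w\|_{L^{4/3}}^2\le C\|\nabla w\|_{L^1}\|w\|_{\dot H^{-1}}$, with $C$ independent of the period. It follows that images of zero mean satisfy

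$$\|w\|_{4/3}\lesssim J(w)^{1/2}\mathcal N(w)^{1/4}. \tag{8}$$

Indeed, extend $w$ as a constant on each pixel. This changes the total variation by at most a factor $\sqrt2$. The extension is the divergence of the field obtained by interpolating the $i$-th component of $-\nabla Kw$ affinely in $x_i$ across each pixel, which bounds its $\dot H^{-1}$ norm.

For $R\ge1$, a *weight of scale $R$* centered at $x_0$ is a probability $\varphi$ on $\mathbb Z^2$ proportional to $e^{-|x-x_0|/R}$. We write $\|g\|_{q,\varphi}^q=\sum_{\mathbb Z^2}\varphi|g|^q$. We have $|\nabla\varphi|\lesssim\varphi/R$, and translations of length $O(R)$ change these norms by bounded factors.

For $r>0$, let $A_rg(x)$ be the average of $g$ over $x+\{0,\dots,\lceil r\rceil-1\}^2$. For $r\le1$ this is the identity. Telescoping sums give, for $0<r\le R$,

$$\|g-A_rg\|_{q,\varphi}\lesssim r\|\nabla g\|_{q,\varphi},\qquad \|A_r\operatorname{div}F\|_{q,\varphi}\lesssim r^{-1}\|F\|_{q,\varphi}. \tag{9}$$

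We also use the standard discrete Sobolev inequalities. For $r\ge1$,

$$(A_rg^2)^{1/2}\lesssim rA_r|\nabla g|+A_r|g|,\qquad (A_rg^6)^{1/3}\lesssim r^2A_r|\nabla g|^2+A_rg^2, \tag{10}$$

and $(\sum U^2)^{1/2}\lesssim\sum|\nabla U|$ for summable $U$ on $\mathbb Z^2$.

The next lemma is a weighted version of the weak-type step in Ledoux's argument [13].

**Lemma 2.** *Let $\varphi$ have scale $R$, let $w=-\Delta W$, let $t>0$, and put*

$$T=t\|\nabla w\|_{1,\varphi}+\|\nabla W\|_{2,\varphi}^2. \tag{11}$$

*Then $\varphi\{|w|>y\}\lesssim Tt^{-2/3}y^{-4/3}$ for $y\ge t/R^3$, and $\|w\|_{6/5,\varphi}\lesssim t/R^3+T^{3/4}t^{-1/2}$.*

**Proof:** Write $w=(w-A_rw)+A_rw$ with $r=(t/y)^{1/3}\le R$. By (9) and Markov's inequality, $\varphi\{|w|>y\}\lesssim rT/(ty)+T/(ry)^2$. This is the first bound. The second follows by integrating in $y$, since $6/5<4/3$. □

### 2.4. White Gaussian Noise

To *split the noise at scale $\ell$* is to write $n=m+h$, where $m$ contains the frequencies $|\xi|\le1/\ell$, including the mean. We then put $H=Kh$. The fields $m$ and $h$ are independent, and $\mathcal I(m,h)=0$. By (5), $E\,\mathcal N(h)=\kappa\log\ell+O(1)$.

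We abbreviate "with probability $1-O(N^{-10})$" to "w.h.p."

**Lemma 3.** *Let $N^{\alpha_0/2}\le\ell\le N^{3/4}$ be deterministic. The pointwise variances of $m$, $\nabla m$ and $H$ are $O(\ell^{-2})$, $O(\ell^{-4})$ and $O(\ell^2)$. Moreover, w.h.p.,*

$$\|m\|_2\lesssim\ell^{-1},\qquad J(m)\lesssim\ell^{-2},\qquad\|H\|_6\lesssim\ell,\qquad\mathcal N(h)=\kappa\log\ell+O(1),$$

$$\|m\|_\infty\lesssim\ell^{-1}\sqrt{\log N},\qquad\|H\|_\infty\lesssim\ell\sqrt{\log N},\qquad\|A_\ell^3n\|_1\gtrsim\ell^{-1}.$$

**Proof:** The fields are stationary, and the variances are obtained by summing the squared Fourier multipliers. The sup-norm bounds follow by a union bound. The kernel of $A_\ell^3$ has mass one and is supported on $O(\ell^2)$ pixels, so $E\|A_\ell^3n\|_1\gtrsim1/\ell$.

As functions of the standard Gaussian vector $n$, the quantities $\|m\|_2$ and $\|A_\ell^3n\|_1$ are $1/N$-Lipschitz, and $\mathcal N(h)^{1/2}$ is $O(\ell/N)$-Lipschitz. The Lipschitz constants of $\|H\|_2$ and $\|H\|_\infty$ are $O(\ell^2/N)$ and $O(\ell)$, so that of $\|H\|_6$ is $O(\ell(\ell/N)^{1/3})$. Since $\ell/N\le N^{-1/4}$, Gaussian concentration gives the remaining bounds, with $J(m)\le\|\nabla m\|_2\le\|m\|_2/\ell$. □

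We only apply Lemma 3 to a bounded number of scales at a time. Since $\mathcal N(v)\le\rho^2$ and $\|v\|_2^2\le8\rho^2$ always hold, the exceptional events contribute $O(N^{-4})$ to the expectations below, by the Cauchy-Schwarz inequality. We omit these contributions.

## 3. Estimates for the Penalized Model

In this section $f$ is arbitrary, $t>0$, and $f=g-\Delta H$ is any decomposition of $f$ with periodic $g$ and $H$. With $p$ as in (6), we put

$$w=u_t-g,\qquad W=H-tp,\qquad\text{so that}\quad w=-\Delta W.$$

### 3.1. A Local Energy Estimate

**Proposition 1.** *For every weight $\varphi$ of scale $R\ge1$, the energy (11) satisfies*

$$T\lesssim t\|\nabla g\|_{1,\varphi}+t^{-2}\|H\|_{6,\varphi}^4+t^2R^{-4}.$$

**Proof:** Put $D=\|H\|_{6,\varphi}+t/R$. Write $W=(W-A_rW)+A_rH+tA_r\operatorname{div}z$. By (9),

$$\|W\|_{2,\varphi}\lesssim rT^{1/2}+DR/r\qquad(0<r\le R). \tag{12}$$

By (6), $z\cdot\nabla w\ge|\nabla w|-2|\nabla g|$. Multiply by $t\varphi$ and sum by parts. Since $tp=H-W$, we get

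$$t\|\nabla w\|_{1,\varphi}\le2t\|\nabla g\|_{1,\varphi}+\sum\varphi(H-W)w+C\frac tR\|w\|_{1,\varphi}.$$

A second summation by parts gives

$$\sum\varphi Ww=\sum\nabla(\varphi W)\cdot\nabla W\ge\|\nabla W\|^2_{2,\varphi}-CR^{-1}\|W\|_{2,\varphi}T^{1/2}.$$

Therefore

$$T\le2t\|\nabla g\|_{1,\varphi}+CD\|w\|_{6/5,\varphi}+CR^{-1}\|W\|_{2,\varphi}T^{1/2}.$$

Now use Lemma 2, the bound (12) with $r=\varepsilon R$, and $1/R\le D/t$. With $P=D^4/t^2$, this yields

$$T\le2t\|\nabla g\|_{1,\varphi}+C\big(P+P^{1/4}T^{3/4}+\varepsilon T+\varepsilon^{-1}P^{1/2}T^{1/2}\big).$$

Fix $\varepsilon$ small and apply Young's inequality. □

**Corollary 1.** *We have*

$$tJ(w)+\mathcal N(w)+|\mathcal N(v_t)-\mathcal N(\Delta H)|\lesssim tJ(g)+t^{-2}\|H\|_6^4.$$

**Proof:** As $R\to\infty$, the weighted averages tend to averages over $\Omega$. This bounds the first two terms. Since $v_t=-\Delta H-w$, the third is at most $\mathcal N(w)+2\|H\|_6\|w\|_{4/3}$. Apply (8) and Young's inequality. □

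### 3.2. A Weak Maximum Principle

The usual truncation argument does not apply to the fourth-order equation (6), and the isotropic discrete total variation has no exact coarea formula. We use an iteration of Moser's type [14] instead.

**Proposition 2.** *We have $\|u_t\|_\infty\lesssim\|g\|_\infty+t^{-2}\|H\|_\infty^3$. In particular, $\|u_t\|_\infty\le C\|f\|_\infty$ with $C$ independent of $t$ and $N$.*

**Proof:** Both sides are homogeneous of degree one in $(g,H,t)$. So we may assume $\|g\|_\infty\le1$ and $\|H\|_\infty\le L^2$, where $L=t^{1/3}$, and we must show that $u=u_t$ is $O(1)$. If $L\le1$, this follows from $u=g-\Delta H+t\Delta p$. Assume $L>1$.

*Step 1: local averages.* Replace $g$ by $e^{L^2\Delta}g$, and $H$ by $H+\int_0^{L^2}e^{\tau\Delta}g\,d\tau$. This preserves $f$. By the gradient bound for the discrete heat kernel, we now have $\|g\|_\infty\le1$, $\|\nabla g\|_\infty\lesssim1/L$ and $\|H\|_\infty\le2L^2$.

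For every weight $\varphi$ of scale $L$, Proposition 1 gives $T\lesssim L^2$. Lemma 2 then gives $\|w\|_{1,\varphi}\lesssim1$, and (12) gives $\|W\|_{2,\varphi}\lesssim L^2$. Applying (10) to $W$ and using $p=(H-W)/t$, we obtain

$$\|u\|_{1,\varphi}\lesssim1,\qquad A_L(p^6)\lesssim L^{-6}\ \text{ everywhere}. \tag{13}$$

*Step 2: a pointwise inequality.* Changing signs if necessary, let $u_*=\|u\|_\infty=u(x_0)>0$. For $\beta\ge1$ define, on $\mathbb Z^2$,

$$b(x)=\frac{u(x)}{u_*}-1-\frac{|x-x_0|}L,\qquad U=e^{\beta b},\qquad U^+(x)=U(x)+U(x+e_1)+U(x+e_2).$$

Then $U(x_0)=1$, $U\le e^{-|x-x_0|/L}$ and $|\nabla b|\le5$. We claim that

$$|\nabla U|\le10\beta\,z\cdot\nabla U+30\beta^2U^+/L. \tag{14}$$

This is trivial where $\nabla b=0$. Elsewhere let $\zeta=\nabla b/|\nabla b|$, so that $\zeta\cdot\nabla U=\sum_i|\zeta_i||\partial_iU|$. Fix $i$.

- If $|\partial_ib|\ge1/\beta$, then $|\zeta_i|\ge1/(5\beta)$.
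- Otherwise, let $j$ maximize $|\partial_jb|$. Then $|\zeta_j|\ge1/\sqrt2$ and $|\partial_jU|\ge U(1-e^{-\beta|\partial_ib|})\ge e^{-1}|\partial_iU|$.

In both cases $|\partial_iU|\le5\beta\,\zeta\cdot\nabla U$. Hence $|\nabla U|\le10\beta\,\zeta\cdot\nabla U$.

Next, $\nabla u=|\nabla u|z$ and $|\nabla b-\nabla u/u_*|\le\sqrt2/L$, so $|z-\zeta||\nabla b|\le3/L$. Since $|\nabla U|\le\beta U^+|\nabla b|$, replacing $\zeta$ by $z$ proves (14).

*Step 3: iteration.* Sum (14) over $\mathbb Z^2$. The Sobolev and Hölder inequalities, together with (13), give

$$\Big(\sum U^2\Big)^{1/2}\lesssim\beta^2\sum\Big(|p|+\frac1L\Big)U\lesssim\beta^2L^{-2/3}\Big(\sum U\Big)^{5/6}.$$

Here we used $\sum(|p|+1/L)^6U\lesssim L^{-4}$. Thus $y(\beta)=\beta^6L^{-2}\sum e^{\beta b}$ satisfies $y(2\beta)\le Cy(\beta)^{5/3}$.

If $y(\beta)\le C^{-3/2}$ for some $\beta\ge1$, the sequence $y(2^k\beta)$ is bounded. This is impossible, because $U(x_0)=1$ gives $y(2^k\beta)\ge(2^k\beta)^6L^{-2}$. Hence $y(\beta)\gtrsim1$ for all $\beta\ge1$.

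On the other hand, $e^{\beta b}\le(e^{-\beta/2}+2|u|/u_*)e^{-|x-x_0|/L}$. By (13),

$$1\lesssim\beta^6\big(e^{-\beta/2}+1/u_*\big).$$

Taking for $\beta$ a large absolute constant gives $u_*\lesssim1$. □

## 4. The Constrained Problem

We return to the model (1) with $s\in\mathcal S$, and put

$$a=\min(\alpha,\tfrac12),\qquad B=1+(\alpha-a)\log N,\qquad t_\alpha=BN^{2a}. \tag{15}$$

By (5), $\alpha\rho^2=\kappa a\log N+\kappa B+O(1)$.

### 4.1. The Selected Weight

Let $t\in[N^{\alpha_0},N^{3/2}]$ be deterministic, and split the noise at scale $\sqrt t$. Lemma 3 and Corollary 1, with $g=s+m$, give w.h.p.

$$tJ(u_t-s-m)+\mathcal N(u_t-s-m)+\Big|\mathcal N(v_t)-\frac\kappa2\log t\Big|\lesssim1+\frac tN. \tag{16}$$

So for $t\lesssim N$ the size of the residual depends on the image only through a bounded term.

**Proposition 3.** *There are constants $c_0,C_1>0$ with the following property. Split the noise at scale $\ell=\sqrt{c_0}N^a$, and put $w=u^\alpha-s-m=h-v$. Then w.h.p. $\hat t\ge c_0t_\alpha\ge\ell^2$, and*

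$$J(w)\lesssim\ell^{-2},\qquad\mathcal N(w)\lesssim B,\qquad\|w\|_{4/3}\lesssim B^{1/4}/\ell. \tag{17}$$

*If $\alpha\le\frac12-C_1/\log N$, then w.h.p. we also have $\hat t\asymp\ell^2$ and $\mathcal N(v)=\alpha\rho^2$.*

We call $\alpha$ *subcritical* when $\alpha\le\frac12-C_1/\log N$.

**Proof:** At $t=c_0t_\alpha$, (16) gives

$$\mathcal N(v_t)-\alpha\rho^2\le\tfrac\kappa2\log c_0+\tfrac\kappa2\log B-\kappa B+C(1+c_0B).$$

For small $c_0$ this is negative for all $B\ge1$. Hence $\hat t\ge c_0t_\alpha$.

Now use (16) at $t=\ell^2$. Together with Lemma 1, it gives

$$J(u^\alpha)\le J(u_{\ell^2})\lesssim\ell^{-2},\qquad\mathcal N(u^\alpha-u_{\ell^2})\le\alpha\rho^2-\mathcal N(v_{\ell^2})\lesssim B.$$

It also gives $\mathcal N(u_{\ell^2}-s-m)\lesssim1$. Since $J(s+m)\lesssim\ell^{-2}$, the first two bounds in (17) follow. The third follows from (8).

If $\alpha$ is subcritical, then $t=e^{2C_1}N^{2\alpha}\le N$. By (16), $\mathcal N(v_t)\ge\alpha\rho^2+\kappa C_1-C$, with $C$ independent of $C_1$. For large $C_1$, the constraint is therefore active and $\hat t<t$. □

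### 4.2. An Image That Is Erased When $\alpha>1/2$

**Proposition 4.** *There is a constant $B_0$ such that, if $B\ge B_0$, some $s\in\mathcal S$ satisfies*

$$E\,\mathcal N(u^\alpha-s)=\alpha\rho^2-2\kappa\log B+O(1),\qquad E\|u^\alpha-s\|_1\gtrsim B^{1/4}N^{-1/2}.$$

**Proof:** Let $\omega=2\pi N^{-1}\lfloor\varepsilon N^{1/2}B^{-1/4}\rfloor$ and $s(x)=b\cos(\omega x_1)$. Choose $b>0$ so that

$$\mathcal N(s)=(\alpha-\tfrac12)\rho^2-\kappa\log B\asymp B.$$

Then $b\asymp\sqrt B\,\omega$ and $J(s)\le b\omega\lesssim\varepsilon^2/N$. Fix $\varepsilon$ so small that $s\in\mathcal S$ for large $N$. We have

$$\|s\|_1\ge b/2\asymp B^{1/4}N^{-1/2},\qquad\|Ks\|_\infty\lesssim B^{3/4}\sqrt N.$$

Let $\Lambda>1$ be a constant to be chosen. Split the noise at the scales $\ell=\theta B\sqrt N$, for $\theta\in\{1/\Lambda,1,\Lambda\}$. If $B_0$ is large in terms of $\Lambda$, then $\|Ks\|_\infty\le\ell$. The centered Gaussian variable $\mathcal I(h,s)$ has variance at most $\ell^2/N^2$, so $|\mathcal I(h,s)|\le1$ w.h.p.

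Apply Corollary 1 to the decomposition $f=m-\Delta(H+Ks)$. We get w.h.p.

$$\mathcal N(v_{\ell^2})=\mathcal N(h+s)+O(1)=\alpha\rho^2+\kappa\log\theta+O(1),$$

with constants independent of $\Lambda$. Fix $\Lambda$ large. Then $\hat t\asymp B^2N$ and $\mathcal N(v)=\alpha\rho^2$.

Now take $\theta=1$ and apply Corollary 1 at $t=\hat t$. With (8), it shows that $\tilde w=u^\alpha-m$ satisfies $\|\tilde w\|_{4/3}\lesssim1/\ell$. Hence $\|u^\alpha\|_1\lesssim B^{-1}N^{-1/2}$, which proves the second claim for large $B_0$.

Finally, $v=h+s-\tilde w$ and $|\mathcal I(m,v)|\le\hat tJ(m)\lesssim1$. Therefore

$$\mathcal I(n,v)=\mathcal I(m,v)+\mathcal N(h)+\mathcal I(h,s)-\langle H,\tilde w\rangle=\tfrac12\rho^2+\kappa\log B+O(1).$$

Insert this in $\mathcal N(u^\alpha-s)=\mathcal N(n)+\mathcal N(v)-2\mathcal I(n,v)$ and take expectations. □

## 5. Sharp SNR Performance Bounds

We first bound the performance of arbitrary estimators, by standard Bayesian arguments.

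**Proposition 5 (Bounds for all denoisers).** *Every estimator $\hat u$ satisfies*

$$\sup_{s\in\mathcal S}E\,\mathcal N(\hat u-s)\ge\tfrac12\rho^2-O(1),\qquad\sup_{s\in\mathcal S}E\|\hat u-s\|_1\gtrsim N^{-1/2}.$$

**Proof:** Let $\ell=\Lambda\sqrt N$, and consider

$$s=\sum_{0<|\xi|\le1/\ell}\theta_\xi\psi_\xi,\qquad|\theta_\xi|\le b_\xi=N^{-1}(\ell|\xi|)^{-1/2}.$$

Then $\|s\|_\infty\lesssim N/\ell^2$ and $J(s)\le\|\nabla s\|_2\lesssim\ell^{-2}$. Thus $s\in\mathcal S$ if $\Lambda$ is a large constant.

Draw the $\theta_\xi$ independently, with densities proportional to $\cos^2(\pi\theta/(2b_\xi))$ on $[-b_\xi,b_\xi]$. These have Fisher information $\pi^2/b_\xi^2$. Each coefficient is observed with independent Gaussian noise of variance $N^{-2}$. By the van Trees inequality [11], its Bayes quadratic risk is at least

$$(N^2+\pi^2/b_\xi^2)^{-1}\ge N^{-2}(1-\pi^2\ell|\xi|).$$

Multiply by $\mu_\xi^{-1}$ and sum. By (5), the result is $\rho^2-\kappa\log\ell-O(1)=\frac12\rho^2-O(1)$.

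For the second bound, cut $\Omega$ into rectangles with sides between $\sqrt N$ and $3\sqrt N$. Give $s$ the value $\pm\varepsilon N^{-1/2}$ on each, with independent uniform signs. Then $s\in\mathcal S$ for small $\varepsilon$. The data reveal each sign only through a Gaussian variable of unit variance whose mean has modulus at most $3\varepsilon$. So the Bayes absolute error at each pixel is $\gtrsim N^{-1/2}$. □

**Theorem 1 (Worst-case $H^{-1}$ error).** *Uniformly in $\alpha\in[\alpha_0,1]$, with $B=1+(\alpha-\frac12)_+\log N$,*

$$\sup_{s\in\mathcal S}E\,\mathcal N(u^\alpha-s)=\max(\alpha,1-\alpha)\,\rho^2+O(\sqrt B).$$

*For subcritical $\alpha$, every $s\in\mathcal S$ has risk $(1-\alpha)\rho^2+O(1)$. The minimax risk over $\mathcal S$ is $\frac12\rho^2+O(1)$, and $u^\alpha$ attains it up to $O(1)$ if and only if $\alpha=\frac12+O(1/\log N)$.*

**Proof:** We use the splitting of Proposition 3. From $u^\alpha-s=m+w$, $v=h-w$ and $\mathcal I(m,h)=0$, we obtain

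$$\mathcal N(u^\alpha-s)=\mathcal N(m)-\mathcal N(h)+\mathcal N(v)+2\langle H,w\rangle-2\mathcal I(m,v). \tag{18}$$

Here $E[\mathcal N(m)-\mathcal N(h)]=(1-2a)\rho^2+O(1)$ and $\mathcal N(v)\le\alpha\rho^2$. By (17), $|\langle H,w\rangle|\lesssim B^{1/4}$ w.h.p. Note that $1-2a+\alpha=\max(\alpha,1-\alpha)$.

*Subcritical case.* W.h.p. $\mathcal N(v)=\alpha\rho^2$ and $|\mathcal I(m,v)|\le\hat tJ(m)\lesssim1$. So (18) gives the stated risk for every $s$.

*Lower bound in the other cases.* If $B\ge B_0$, use Proposition 4. If $B<B_0$ and $\alpha$ is not subcritical, then $\alpha=\frac12+O(1/\log N)$, and Proposition 5 applies.

*Upper bound.* It remains to bound $-\mathcal I(m,v)$ by $O(\sqrt B)$ in expectation. The difficulty is that $\hat t$ depends on $m$ and may be much larger than $\ell^2$.

Let $(u_t',v_t')$ be the penalized solutions for the data $f'=s+h$. They are independent of $m$. For $t\ge\ell^2$ put

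$$\tau_t=\mathcal N(v_t')-\mathcal N(v'_{\ell^2}),\qquad Y_t=-\mathcal I(m,v_t'-v'_{\ell^2}).$$

For a fixed image $g$, the variance of $\mathcal I(m,g)$ is at most $N^{-2}\|Kg\|_2^2\le\mathcal N(g)$. Hence, conditionally on $h$, the process $Y$ is centered Gaussian, and Lemma 1 gives

$$E\big[(Y_t-Y_{t'})^2\mid h\big]\le|\tau_t-\tau_{t'}|.$$

It is continuous, and constant for large $t$.

We use the Sudakov-Fernique inequality [1, Theorem 2.2.3]: of two bounded Gaussian processes with equal means, the one with smaller mean squared increments has the smaller expected supremum. Comparing with a standard Brownian motion $\mathsf b$, we get for every $\varepsilon>0$

$$Z:=\sup_{t\ge\ell^2}(Y_t-\varepsilon\tau_t)\ge0,\qquad EZ\le E\sup_{\tau\ge0}(\mathsf b_\tau-\varepsilon\tau)=\frac1{2\varepsilon}. \tag{19}$$

Next we bound $\tau_{\hat t}$. Put $d=\mathcal N(v-v'_{\hat t})$ and

$$w'=u'_{\hat t}-s=h-v'_{\hat t}=w+(v-v'_{\hat t}).$$

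Corollary 1, applied to $f'=s-\Delta H$, gives w.h.p. $\mathcal N(v'_{\ell^2})=\mathcal N(h)+O(1)$ and $J(u'_{\ell^2})\lesssim\ell^{-2}$. By Lemma 1, $J(w')\lesssim\ell^{-2}$. Then (8) gives $|\langle H,w'\rangle|\lesssim\mathcal N(w')^{1/4}$. Using (17), we find

$$\tau_{\hat t}=\mathcal N(w')-2\langle H,w'\rangle+O(1)\le C_2(B+d).$$

Take $\varepsilon=1/(C_2\sqrt B)$. The last part of Lemma 1 and the bound $|\mathcal I(m,v'_{\ell^2})|\le\ell^2J(m)\lesssim1$ give w.h.p.

$$-\mathcal I(m,v)\le-d+Y_{\hat t}+O(1)\le-d+Z+\frac{B+d}{\sqrt B}+O(1)\le Z+O(\sqrt B).$$

By (19), this proves the upper bound.

The last assertions of the theorem follow from Proposition 5 and (5). □

Thus, for fixed $\alpha$, the worst-case gain $10\log_{10}\big(\rho^2/\sup_sE\,\mathcal N(u^\alpha-s)\big)$ tends to $-10\log_{10}\max(\alpha,1-\alpha)$ dB.

## 6. Exact Rates in $L^q$

A small weight leaves noise in the image, and a large weight removes thin stripes. The next lemma quantifies both effects.

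**Lemma 4.** *Let $N^{\alpha_0}\le t_1\le N^{5/4}$ be deterministic, and let $1\le q\le2$.*

*(a) For every $s$, w.h.p. $\|u_t-s\|_1\gtrsim t_1^{-1/2}$ for all $t\le t_1$.*

*(b) For some $s\in\mathcal S$, w.h.p. $\|u_t-s\|_q^q\gtrsim t_1^{1/3}/N$ for all $t\ge t_1$.*

**Proof:** (a) We have $u_t-s=n-t\Delta\operatorname{div}z$. Each factor $A_r$ absorbs one finite difference and gains a factor $O(1/r)$ in the sup norm. So Lemma 3 gives

$$\|u_t-s\|_1\ge\|A_r^3n\|_1-Ct/r^3\ge c/r-Ct_1/r^3.$$

Take for $r$ a large constant multiple of $\sqrt{t_1}$.

(b) Let $r=\lfloor\varepsilon t_1^{1/3}\rfloor$ and $b=\min(M/2,V/8)$. Let $s$ take the values $b,-2b,b$ on three adjacent vertical stripes of width $r$, and vanish elsewhere. Then $J(s)=8b/N$, so $s\in\mathcal S$. The profile of $s$ has zero sum and zero first moment. Summing it twice gives $s=-\Delta H_s$ with $\|H_s\|_\infty\lesssim r^2$.

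Split the noise at scale $\sqrt{t_1}$, and apply Proposition 2 to $f=m-\Delta(H+H_s)$. By Lemma 3, w.h.p. $\|u_t\|_\infty\lesssim\varepsilon^6+o(1)$ for all $t\ge t_1$. For small $\varepsilon$, we get $|u_t-s|\ge b/2$ on a fraction $3r/N$ of the pixels. □

**Theorem 2 (Worst-case $L^q$ error).** *Fix $q\in[1,2]$. Uniformly in $\alpha\in[\alpha_0,1]$, with $B=1+(\alpha-\frac12)_+\log N$, the risk $\sup_{s\in\mathcal S}E\|u^\alpha-s\|_q$ has the following exact order:*

| | $\alpha\le1/2$ | $\alpha\ge1/2$ |
|---|---|---|
| $1\le q\le4/3$ | $N^{-\alpha}$ | $B^{1/4}N^{-1/2}$ |
| $4/3<q\le2$ | $N^{-\alpha}+N^{-(3-2\alpha)/(3q)}$ | $B^{1/(3q)}N^{-2/(3q)}$ |

*For $q\le4/3$, the minimax order $N^{-1/2}$ is therefore attained if and only if $\alpha=\frac12+O(1/\log N)$.*

**Proof:** In the notation (15), the first row is $B^{1/4}N^{-a}$, and the second is of order $N^{-a}+(t_\alpha^{1/3}/N)^{1/q}$.

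*Lower bounds.* The bound $B^{1/4}N^{-a}$ holds already for $q=1$. It follows from Proposition 3 and Lemma 4(a) if $\alpha$ is subcritical, from Proposition 4 if $B\ge B_0$, and from Proposition 5 otherwise. The bound $(t_\alpha^{1/3}/N)^{1/q}$ follows from $\hat t\ge c_0t_\alpha$ and Lemma 4(b).

*Upper bound for $q\le4/3$.* Use the splitting of Proposition 3, so that $u^\alpha-s=m+w$. The claim follows from $\|m\|_2\lesssim1/\ell$ and (17).

*Upper bound for $q>4/3$.* Apply Proposition 2 with $g=s+m$ and $t=\hat t\ge\ell^2$. By Lemma 3, w.h.p. $\|w\|_\infty\lesssim1$.

If $\alpha$ is not subcritical, then $\ell\asymp\sqrt N$, and (17) gives the required bound:

$$\|w\|_q^q\lesssim\|w\|_{4/3}^{4/3}\lesssim B^{1/3}N^{-2/3}\asymp t_\alpha^{1/3}/N.$$

If $\alpha$ is subcritical, we localize. Let $\varphi_x$ be the weight of scale $\ell$ centered at $x$, and let $T_x$ be the corresponding energy (11) at $t=\hat t\asymp\ell^2$. Put

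$$j_x=\|\nabla s\|_{1,\varphi_x},\qquad X_x=1+\ell^2\|\nabla m\|_{1,\varphi_x}+\ell^{-4}\|H\|_{6,\varphi_x}^4.$$

Proposition 1 gives $T_x\lesssim X_x+\ell^2j_x$. Jensen's inequality and the variances in Lemma 3 give $EX_x^2\lesssim1$.

We bound $F_x=(A_\ell|w|^q)(x)$ in two ways. Integrating the tail bound of Lemma 2, and using $\|w\|_\infty\lesssim1$ and $q>4/3$, we get

$$F_x\lesssim\ell^{-q}+T_x\ell^{-4/3}.$$

Since $q\le2$, (10) and Lemma 2 also give

$$F_x^{1/q}\lesssim\ell\|\nabla w\|_{1,\varphi_x}+\|w\|_{1,\varphi_x}\lesssim(1+T_x)/\ell.$$

Use the first bound where $\ell^2j_x\ge X_x$, and the second elsewhere. In both cases

$$F_x\lesssim\ell^{-q}X_x^q+\ell^{2/3}j_x.$$

The averages of $F_x$ and $j_x$ over $x\in\Omega$ are $\|w\|_q^q$ and $J(s)$. Hence $E\|w\|_q\lesssim\ell^{-1}+(\ell^{2/3}/N)^{1/q}$. Since $\ell^2\asymp t_\alpha$, this completes the proof. □

For $4/3<q\le2$, the best exponent in Theorem 2 is obtained at $\alpha=3/(3q+2)$. No other way of selecting the weight improves on it.

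**Corollary 2.** *Let $4/3<q\le2$ and $\gamma=3/(3q+2)$. Then*

$$\sup_{s\in\mathcal S}E\inf_{t>0}\|u_t-s\|_q\asymp\sup_{s\in\mathcal S}E\|u^\gamma-s\|_q\asymp N^{-\gamma}.$$

**Proof:** The upper bound is Theorem 2, taking $\alpha_0\le3/8$. For the lower bound, apply both parts of Lemma 4 with $t_1=N^{2\gamma}$ to the image of part (b). □

## 7. Discussion and Conclusion

The value $1/2$ has a simple origin. In the plane, every octave of white noise carries the same $H^{-1}$ energy. Removing a fraction $\alpha\le1/2$ of that energy therefore amounts to removing the noise at scales below $N^\alpha$ pixels, so $\alpha$ acts as an exponent. By (16), an image in $\mathcal S$ can affect the residual appreciably only from the scale $\sqrt N$ on, which lies halfway through the octaves. Proposition 4 shows that any further allowance may be spent almost entirely on erasing the image.

The experiments in [3, Table 1] are consistent with Theorem 1. On the three test images, the rule $\alpha=1$ changes the weighted SNR by $+0.22$, $-0.12$ and $-0.15$ dB. The best weights gain $2.63$, $1.39$ and $1.44$ dB. This comparison is only indicative, since our limits concern the worst case and are approached logarithmically.

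The classical SNR behaves differently. By Corollary 2, the best worst-case $L^2$ error of the OSV model is of order $N^{-3/8}$, reached at $\alpha=3/8$. Anisotropic ROF denoising reaches $N^{-1/2}$ up to logarithms [12]. So OSV with $\alpha=1/2$ is asymptotically minimax for its own norm, and has the minimax rate in $L^q$ for $q\le4/3$, but no choice of weight gives it the minimax rate in $L^2$.

We have not treated Neumann boundary conditions, non-Gaussian noise, or $q>2$.
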